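\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=30mm]{geometry}
\title{A sharp area bound and a hypersurface criterion for approximation by SONC polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\setcond}[2]{\left\{#1\,:\,#2\right\}}
\newcommand{\sprod}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem*{rem*}{Remark}

\begin{document}
\maketitle

\begin{abstract}
SONC polynomials are sums of non-negative circuit polynomials. By a theorem of Averkov, on a compact set with non-empty interior some non-negative polynomial is not a uniform limit of SONC polynomials. For $n\ge2$ we prove the same for every compact subset of $[-1,1]^n$ whose $(n-1)$-dimensional Hausdorff measure exceeds $n(n+1)$, and we show that this constant is optimal. On a semialgebraic $(n-1)$-manifold without boundary that avoids the coordinate hyperplanes, all non-negative polynomials can be approximated locally uniformly if and only if a logarithmic convexity condition and a sign condition hold. For $n\ge4$ this criterion fails without semialgebraicity: we construct a compact set on which approximation is impossible, although it is possible on every finite subset.
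\end{abstract}

\section{Introduction}

We compare two convex cones in $\R[\vx]=\R[x_1,\ldots,x_n]$: the cone $P_n$ of polynomials that are non-negative on $\R^n$, and its subcone $C_n$ of SONC polynomials, due to Iliman and de Wolff \cite{IdW}. A \emph{circuit polynomial} has the form $\sum_{\alpha\in A}c_\alpha\vx^\alpha+c_\beta\vx^\beta$, where $A\subseteq2\Z_{\ge0}^n$ is affinely independent, all $c_\alpha$ are positive, and $\beta$ is a lattice point in the relative interior of $\conv A$. The cone $C_n$ consists of the finite sums of circuit polynomials from $P_n$. For a compact set $K\subseteq\R^n$ write $\|f\|_K:=\max_{x\in K}|f(x)|$. We call $K$ an \emph{approximation set} if
\[
 \inf_{g\in C_n}\|f-g\|_K=0\qquad\text{for every } f\in P_n .
\]
The degree of $g$ is not restricted. By the Weierstrass theorem, applied to square roots, this is equivalent to the density of $C_n$ in the cone $C(K)_+$ of non-negative continuous functions on $K$.

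Katth\"an, Naumann and Theobald \cite[Sect.~5]{KNT} obtained a local approximation result in one variable and raised the question of uniform approximation. Averkov \cite{Av} proved that no set with non-empty interior is an approximation set. For each $d\ge3$, he separates the square of a polynomial of degree $d$ from $C_n$ by a combination of four point evaluations. Some hypothesis on $K$ is needed, since Bernstein polynomials show that the $(n-1)$-dimensional standard simplex is an approximation set. Our first theorem determines how large an approximation set can be. Let $\cH$ denote the $(n-1)$-dimensional Hausdorff measure, normalized to agree with surface area.

\begin{thm}\label{t:area}
Let $n\ge2$.
\begin{itemize}
\item[(a)] If $K\subseteq[-1,1]^n$ is compact and $\cH(K)>n(n+1)$, then for every $d\ge2$ there is a polynomial $q$ of degree $d$ with $\inf_{g\in C_n}\|q^2-g\|_K>0$.
\item[(b)] For every $m\in\Z_{\ge1}$, the set
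\[
 K_m:=\setcond{x\in\R^n}{x_1^{2m}+\cdots+x_n^{2m}=1\text{ and at most one $x_i$ is negative}}
\]
is an approximation set, and $\cH(K_m)\to n(n+1)$ as $m\to\infty$.
\end{itemize}
\end{thm}

Both cones are invariant under scaling of the variables, so (a) applies to every compact set of Hausdorff dimension greater than $n-1$. In the critical dimension $n-1$ the shape of the set matters. Let $\R_*:=\R\setminus\{0\}$. For $x\in\R_*^n$ put $\Log x:=(\ln|x_1|,\ldots,\ln|x_n|)$, and let the \emph{sign vector} of $x$ be the element of $\F_2^n$ that has ones exactly at the negative coordinates of $x$. Consider two conditions on a set $X\subseteq\R_*^n$.
\begin{itemize}
\item[(A)] No $y\in\Log X$ is coordinatewise less than or equal to a convex combination of points of $(\Log X)\setminus\{y\}$.
\item[(B)] For each $y$, the sign vectors of the points $x\in X$ with $\Log x=y$ are affinely independent over $\F_2$.
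\end{itemize}
By a \emph{hypersurface} we mean a non-empty subset of $\R^n$ that is a topological manifold of dimension $n-1$ without boundary. It need not be closed, connected or smooth.

\begin{thm}\label{t:crit}
\leavevmode
\begin{itemize}
\item[(a)] Every compact semialgebraic set $K\subseteq\R_*^n$ satisfying (A) and (B) is an approximation set.
\item[(b)] For $n\ge2$ and a semialgebraic hypersurface $S\subseteq\R_*^n$, the following are equivalent:
\begin{itemize}
\item[(i)] every compact subset of $S$ is an approximation set;
\item[(ii)] $\inf_{g\in C_n}\|q^2-g\|_W=0$ for all finite $W\subseteq S$ and all $q$ of degree at most $3$;
\item[(iii)] $S$ satisfies (A) and (B).
\end{itemize}
\end{itemize}
\end{thm}

On such hypersurfaces, a failure of approximation is therefore always detected by finitely many evaluations, as in \cite{Av}. Our last theorem shows that this method and the criterion above both break down for general sets.

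\begin{thm}\label{t:wild}
For every $n\ge4$ there is a hypersurface in $\R_{>0}^n$ that satisfies (A) and (B) and contains a compact set $K$ which is not an approximation set. Every finite subset of $K$ is an approximation set.
\end{thm}

Several ingredients come from earlier work. Formula \eqref{e:g} below is a primal form of the log-convexity argument in \cite{Av}. Claim~\ref{c:sign} is a variant of an argument of Dressler, Kurpisz and de Wolff \cite[Sect.~5]{DKdW} on the Boolean hypercube. The factor $n$ in Theorem~\ref{t:area}, and the use of $\ell^p$-spheres to attain it, come from the work of Engel, Mitsis, Pelekis and Reiher on antichains \cite{EMPR}. Theorem~\ref{t:crit} uses Macbeath regions in the manner of the cap covering technique \cite{ELR}. Theorem~\ref{t:wild} is in the spirit of Davies' examples of measures that are not determined by balls \cite{Da}.

\section{Proof of Theorem \ref{t:area}}

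Let $g$ be a circuit polynomial with $|A|\ge2$. Write $\beta=\sum_\alpha\lambda_\alpha\alpha$ as a convex combination and put $\Theta:=\prod_\alpha(c_\alpha/\lambda_\alpha)^{\lambda_\alpha}$. By \cite[Thm.~3.8]{IdW}, non-negativity of $g$ means $c_\beta\ge-\Theta$ if $\beta\in2\Z^n$, and $|c_\beta|\le\Theta$ otherwise. So $C_n$ is generated by the \emph{even monomials} $\vx^\alpha$, $\alpha\in2\Z_{\ge0}^n$, and the circuit polynomials with $|c_\beta|=\Theta$. For the latter, put
\[
 \ell_\alpha(y):=\sprod{\alpha-\beta}{y}+\ln\frac{c_\alpha}{\lambda_\alpha\Theta},
 \qquad
 \psi(t):=e^t-1-t=t^2\int_0^1(1-r)e^{rt}\,dr .
\]
Since $\sum_\alpha\lambda_\alpha\ell_\alpha=0$, we obtain for $x\in\R_*^n$ and $y=\Log x$
\begin{equation}\label{e:g}
 g(x)=\Theta e^{\sprod{\beta}{y}}\Bigl(\kappa(x)+\sum_{\alpha\in A}\lambda_\alpha\psi(\ell_\alpha(y))\Bigr),
 \qquad \kappa(x):=1+\operatorname{sign}(c_\beta x^\beta)\in\{0,2\}.
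\end{equation}
A function $e^P\ell^2$ with affine $P$ and $\ell$ will be called \emph{basic}. By \eqref{e:g}, on each open orthant every $g\in C_n$ is, as a function of $y$, an integral of basic functions with respect to a non-negative measure.

A finite set $W\subseteq\R^n$ is a \emph{$d$-witness} if $\inf_{g\in C_n}\|q^2-g\|_W>0$ for some $q$ of degree at most $d$. We give three sources of witnesses. A \emph{monomial curve} is a non-constant map $x(t)=(a_1e^{v_1t},\ldots,a_ne^{v_nt})$ with $a,v\in\R^n$.

\begin{claim}\label{c:curve}
Any five points on a monomial curve form a $2$-witness.
\end{claim}
\begin{proof}[Proof of Claim]
Let $t_1<\cdots<t_5$ be their parameters. For every $\varepsilon>0$ there is a constant $C$ such that all functions $\phi(t)=e^{\theta t}\ell(t)^2$ with $\theta\in\R$ and affine $\ell$ satisfy
\begin{equation}\label{e:five}
 \phi(t_3)\le C\bigl(\phi(t_1)+\phi(t_2)\bigr)+\varepsilon\bigl(\phi(t_4)+\phi(t_5)\bigr).
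\end{equation}
Indeed, $\ell(t_3)^2$ is at most a constant times each of $\ell(t_1)^2+\ell(t_2)^2$ and $\ell(t_4)^2+\ell(t_5)^2$. Use the second bound when $\theta$ exceeds a large threshold, and the first otherwise. Hence \eqref{e:five} holds for $\phi(t)=g(x(t))$ with $g\in C_n$, first for $a\in\R_*^n$ and then, by continuity, for all $a$. Take a quadratic $q$ that vanishes at $x(t_1)$ and $x(t_2)$ but not at $x(t_3)$. For small $\varepsilon$, its square violates \eqref{e:five}.
\end{proof}

\begin{claim}\label{c:sign}
A subset of $\R_*^n$ that violates (B) contains a $2$-witness.
\end{claim}
\begin{proof}[Proof of Claim]
Let $W$ be a minimal subset violating (B). Then $\Log$ is constant on $W$, the cardinality of $W$ is even, and the sign vectors sum to zero. So the function $\kappa$ in \eqref{e:g} takes the value $2$ at an even number of points of $W$. It follows that
\[
 g(p)\le\sum_{w\in W\setminus\{p\}}g(w)\qquad\text{for all }p\in W,\ g\in C_n .
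\]
Fix distinct $p,p'\in W$. The sign vectors of $W\setminus\{p'\}$ are affinely independent over $\F_2$, so $W\setminus\{p'\}$ is affinely independent over $\R$. Choose affine functions that are non-zero at $p$ and vanish on $W\setminus\{p,p'\}$ and at $p'$, respectively. The square of their product violates the inequality.
\end{proof}

Call a subset of $\R_*^n$ \emph{spanning} if its image under $\Log$ lies in no affine hyperplane. Given $X\subseteq\R^n$, a point of $X\cap\R_*^n$ is \emph{thick} if all its neighborhoods in $X\cap\R_*^n$ are spanning. A point $p\in X\cap\R_*^n$ is \emph{deep} if $\Log p$ is strictly smaller, in every coordinate, than a convex combination of points $\Log z_1,\ldots,\Log z_r$ with all $z_j$ thick.

\begin{claim}\label{c:deep}
Let $p$ be a deep point of $X$, and let $q$ be a polynomial that vanishes on a finite spanning set $W_0\subseteq X$ but not at $p$. Then $X$ contains a $(\deg q)$-witness.
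\end{claim}
\begin{proof}[Proof of Claim]
We first show that each finite spanning set $W$ admits a constant $C$ with
\begin{equation}\label{e:coef}
 \sum_\gamma|g_\gamma|\min_{w\in W}|w^\gamma|\le C\sum_{w\in W}g(w)
 \qquad\text{for all } g=\sum_\gamma g_\gamma\vx^\gamma\in C_n .
\end{equation}
The left-hand side is subadditive in $g$, and the case of even monomials is clear. So let $g$ be as in \eqref{e:g}. The gradient of $\ell_\alpha$ is a non-zero integer vector. Hence $|\ell_\alpha(\Log w_\alpha)|\ge\delta$ for some $w_\alpha\in W$, where $\delta>0$ depends only on $W$. There is $c=c(\delta)>0$ with $\psi(t)\ge c(1+e^t)$ for $|t|\ge\delta$. Thus
\[
 \sum_{w\in W}g(w)\ge c\sum_{\alpha\in A}\bigl(\lambda_\alpha\Theta\,|w_\alpha^\beta|+c_\alpha w_\alpha^\alpha\bigr),
\]
which gives \eqref{e:coef}.

Now choose finite spanning sets $W_j\subseteq X$ close to the points $z_j$. If they are close enough, there is $\eta>0$ with
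\[
 e^{\eta(\gamma_1+\cdots+\gamma_n)}|p^\gamma|\le\max_{1\le j\le r}\,\min_{w\in W_j}|w^\gamma|\qquad\text{for all }\gamma\in\Z_{\ge0}^n .
\]
Suppose a sequence of polynomials $g\in C_n$ converges to $q^2$ on $\{p\}\cup W_0\cup\cdots\cup W_r$. By \eqref{e:coef} for $W_1,\ldots,W_r$, the sums $\sum_\gamma e^{\eta(\gamma_1+\cdots+\gamma_n)}|g_\gamma p^\gamma|$ stay bounded. By \eqref{e:coef} for $W_0$, each coefficient $g_\gamma$ tends to zero. Therefore $g(p)\to0$, contradicting $q(p)\ne0$.
\end{proof}

\begin{claim}\label{c:null}
Let $n\ge2$, and let $X\subseteq\R^n$ be a Borel set with $\cH(X)>0$ and with no five points on a monomial curve. Then $\cH(X\setminus\R_*^n)=0$, and every subset of $X\cap\R_*^n$ of positive measure is spanning. If $X$ has a deep point, then $X$ contains a $3$-witness. If moreover $\cH(X\setminus L)>0$ for every line $L$, then $X$ contains a $2$-witness.
\end{claim}
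\begin{proof}[Proof of Claim]
An axis-parallel line consists of two monomial curves and a point, and the preimage of a line under $\Log$ consists of $2^n$ monomial curves. By Fubini's theorem, $X$ meets each coordinate hyperplane, and the preimage of each hyperplane under $\Log$, in a null set. This proves the first assertion.

Let $p$ be deep. Avoiding a null set at each step, choose $w_0,\ldots,w_n\in(X\cap\R_*^n)\setminus\{p\}$ so that they form a spanning set and $p,w_2,\ldots,w_n$ are affinely independent. There are three affine functions, non-zero at $p$, that vanish at $w_0$, at $w_1$ and at $w_2,\ldots,w_n$, respectively. Apply Claim~\ref{c:deep} to their product. Under the last hypothesis we can take $w_1$ off the line through $p$ and $w_0$, and then two factors suffice.
\end{proof}

To prove (a), suppose that $K$ contains no $2$-witness. By Claim~\ref{c:curve}, we can apply Claim~\ref{c:null} to $K$. A line meets $[-1,1]^n$ in a set of measure at most $2\sqrt2<n(n+1)$, so $K$ has no deep point. Let $K'$ be the set of thick points, which is closed in $K\cap\R_*^n$. Every other point of $K\cap\R_*^n$ has a neighborhood in $K$ of measure zero, so $\cH(K')=\cH(K)$.

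Write $\hat x:=(|x_1|,\ldots,|x_n|)$ and $E:=\setcond{\hat x}{x\in K'}$. As there are no deep points, no point of $E$ is strictly smaller than another in every coordinate. By \cite[Thm.~1.3]{EMPR}, a subset of $[0,1]^n$ with this property has $\cH$-measure at most $n$. The map $x\mapsto\hat x$ is an isometry on each orthant, and by Claim~\ref{c:sign} it is at most $(n+1)$-to-one on $K'$. Hence
\[
 \cH(K)\le(n+1)\,\cH(E)\le n(n+1),
\]
a contradiction. So $\inf_{g\in C_n}\|q^2-g\|_K>0$ for some $q$ of degree at most $2$. Adding a suitable small multiple of $x_1^d$ to $q$ preserves this inequality and makes the degree equal to $d$.

For (b) we separate the signs from the absolute values. Let $\hat K:=\setcond{\hat x}{x\in K}$.

\begin{claim}\label{c:glue}
Let $K\subseteq\R^n$ be compact, and let the cone generated by the even monomials be dense in $C(\hat K)_+$. Assume that for each $p\in K$ there is $\beta\in\{0,1\}^n$ such that $p^\beta\ne0$ and $x^\beta=-p^\beta$ for all $x\in K\setminus\{p\}$ with $\hat x=\hat p$. Then $K$ is an approximation set.
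\end{claim}
\begin{proof}[Proof of Claim]
Let $f\in C(K)_+$ and $\varepsilon>0$. For each $a\in\hat K$, a non-negative combination $g_a$ of the polynomials $(\vx^\beta+p^\beta)^2\in C_n$ agrees with $f$ at all $x\in K$ with $\hat x=a$. By compactness, $|g_a(x)-f(x)|<\varepsilon$ for all $x\in K$ with $\hat x$ in some neighborhood of $a$. If $(\chi_a)$ is a finite partition of unity on $\hat K$ subordinate to these neighborhoods, then $\sum_a\chi_a(\hat x)g_a(x)$ is within $\varepsilon$ of $f(x)$. It remains to approximate each $\chi_a$, since $C_n$ is closed under multiplication by even monomials.
\end{proof}

The map $x\mapsto(x_1^{2m},\ldots,x_n^{2m})$ identifies $\hat K_m$ with the standard simplex, so Bernstein polynomials give the required density. If $p\in K_m$ has $p_i<0$, let $\beta$ be the $i$-th unit vector. If $p\ge0$, let $\beta$ be the indicator vector of the support of $p$. Claim~\ref{c:glue} shows that $K_m$ is an approximation set, and (a) gives $\cH(K_m)\le n(n+1)$.

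Finally, fix $0<r<1$ and let $nr^{2m}<1$. For each index $i$ and each of the $n+1$ open orthants that meet $K_m$, consider the points of $K_m$ in this orthant with $|x_j|<r$ for all $j\ne i$. They satisfy $|x_i|>r$, so these $n(n+1)$ sets are disjoint. Each projects orthogonally onto a cube of measure $r^{n-1}$. Thus $\cH(K_m)\ge n(n+1)r^{n-1}$, and (b) follows. \qed

\section{Proof of Theorem \ref{t:crit}}

Let $K$ be as in (a). Condition (B) provides the vectors $\beta$ of Claim~\ref{c:glue}, because an affine function over $\F_2$ can be prescribed on an affinely independent set. So it suffices to prove that the functions $e^{\sprod{\alpha}{y}}$, $\alpha\in2\Z_{\ge0}^n$, generate a dense subcone of $C(Y)_+$, where $Y:=\Log K$.

From now on $|\cdot|$ is the maximum norm. Let $\Delta$ be the diameter of $Y$. By (A), each $p\in Y$ is an extreme point of the closed convex set $Q:=\conv Y-\R_{\ge0}^n$. Let $\ones:=(1,\ldots,1)$. For $p\in Y$ and $\varepsilon>0$, let $\|\cdot\|_{p,\varepsilon}$ be the norm with the unit ball
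\[
 \setcond{v\in\R^n}{p-\varepsilon\ones+v\in Q\text{ and }p-\varepsilon\ones-v\in Q},
\]
a translate of a Macbeath region of $Q$. An affine function $f$ that is non-negative on $Q$ has gradient $-\theta_f$ with $\theta_f\ge0$. The functions of this kind with $f(p-\varepsilon\ones)\le1$ form a full-dimensional compact set $D(p,\varepsilon)$, and $\|v\|_{p,\varepsilon}=\max_{f\in D(p,\varepsilon)}|\sprod{\theta_f}{v}|$. The two descriptions give, for $t\ge1$,
\begin{equation}\label{e:norm}
 \frac{|v|}{\Delta+\varepsilon}\le\|v\|_{p,\varepsilon}\le\frac{|v|}{\varepsilon}
 \qquad\text{and}\qquad
 \|v\|_{p,t\varepsilon}\le\|v\|_{p,\varepsilon}\le t\,\|v\|_{p,t\varepsilon}.
\end{equation}
The proof of (a) uses semialgebraicity only in the next claim.

\begin{claim}\label{c:contract}
For every $p\in Y$ there is $k\in\Z_{\ge1}$ such that
\begin{equation}\label{e:contract}
 \|v\|_{p,t\varepsilon}\le k\,t^{-1/k}\,\|v\|_{p,\varepsilon}\qquad\text{for all }v\in\R^n,\ \varepsilon>0,\ t\ge1 .
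\end{equation}
\end{claim}
\begin{proof}[Proof of Claim]
Since $K$ is compact and avoids the coordinate hyperplanes, $Y$ and $Q$ are definable in the structure $\R_{\mathrm{an}}$ of globally subanalytic sets. As $\varepsilon\to0^+$, a definable function of $\varepsilon$ either vanishes eventually or is asymptotic to $c\varepsilon^r$ with $c\ne0$ and rational $r$ \cite{vdD}. For $v\ne0$, the function $\varepsilon\mapsto\|v\|_{p,\varepsilon}$ is unbounded, because $p$ is extreme. Hence $\|v\|_{p,\varepsilon}\sim c(v)\varepsilon^{-a(v)}$ with $c(v)>0$ and rational $a(v)\in(0,1]$.

The sets $\{0\}\cup\setcond{v}{a(v)\le a}$ form a flag of subspaces. Take a basis $v_1,\ldots,v_n$ adapted to this flag and put $a_i:=a(v_i)$. Then every non-trivial combination of basis vectors with a common exponent has that same exponent. For small $\varepsilon$, the seminorms
\[
 M_\varepsilon(u):=\Bigl\|\sum_iu_i\varepsilon^{a_i}v_i\Bigr\|_{p,\varepsilon}
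\]
are uniformly Lipschitz in $u$, and they are definable in $\varepsilon$. So they converge locally uniformly to a seminorm $M_0$. With $\Lambda:=\operatorname{diag}(2^{-a_i})$, \eqref{e:norm} gives $M_\varepsilon(\Lambda u)\le M_{\varepsilon/2}(u)$. Thus the kernel of $M_0$ is invariant under $\Lambda$. If it were non-zero, it would contain an eigenvector $u$ of $\Lambda$. But for an eigenvector, $M_0(u)=c(\sum_iu_iv_i)>0$. So $M_0$ is a norm.

Using \eqref{e:norm} for $\varepsilon$ bounded away from zero, we conclude that $\|\sum_iu_iv_i\|_{p,\varepsilon}$ lies within constant factors of $\max_i|u_i|\min\{\varepsilon^{-a_i},\varepsilon^{-1}\}$ for all $u$ and all $\varepsilon>0$. This implies \eqref{e:contract}.
\end{proof}

Let $Y_k$ be the set of $p\in Y$ satisfying \eqref{e:contract}. It is closed, since $\|v\|_{p,\varepsilon}$ is continuous in $p$.

\begin{claim}\label{c:cover}
For every compact $Z\subseteq Y_k$ there are constants $c,C>0$ and non-negative combinations $G_\varepsilon$, $0<\varepsilon\le1$, of the functions $e^{\sprod{\alpha}{y}}$, $\alpha\in2\Z_{\ge0}^n$, such that $G_\varepsilon\ge c$ on $Z$, $G_\varepsilon\le C$ on $Y$, and $G_\varepsilon\to0$ pointwise on $Y\setminus Z$ as $\varepsilon\to0$.
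\end{claim}
\begin{proof}[Proof of Claim]
Fix $\varepsilon$. For $p\in Z$ choose $f_0,\ldots,f_n\in D(p,\varepsilon)$ whose determinant has maximal absolute value, and let $F$ be their sum. By Cramer's rule, $0\le f\le F$ on $Y$ for all $f\in D(p,\varepsilon)$. Since also $0\le f(p)\le1$, we have
\[
 \|y-p\|_{p,\varepsilon}-1\le F(y)\le(n+1)\bigl(1+\|y-p\|_{p,\varepsilon}\bigr)\qquad(y\in Y).
\]
Take $\alpha\in2\Z_{\ge0}^n$ with $|\alpha-\theta_F|\le1$ and put $e_p(y):=e^{\sprod{\alpha}{y-p}}$. Then $|\ln e_p+F|\le n+1+n\Delta$ on $Y$. So for $y\in Y$, with constants $c,C_0>0$ depending only on $n$ and $\Delta$,
\begin{equation}\label{e:kernel}
 e_p(y)\le C_0e^{-\|y-p\|_{p,\varepsilon}},\qquad\text{and}\qquad e_p(y)\ge c\ \text{ if }\ \|y-p\|_{p,\varepsilon}\le1 .
\end{equation}
Choose $p_1,p_2,\ldots\in Z$ with $\|p_j-p_i\|_{p_i,\varepsilon}>1$ for $i<j$, for as long as possible. By \eqref{e:norm} this process stops. The function $G_\varepsilon:=\sum_ie_{p_i}$ is then at least $c$ on $Z$.

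For $y\in Y$ and $R\ge1$ we count the indices $i$ with $\|y-p_i\|_{p_i,\varepsilon}\le R$. Put $t:=(2kR)^k$. For these $i$, \eqref{e:contract} yields $\|y-p_i\|_{p_i,t\varepsilon}\le\frac12$. This means that
\[
 \tfrac12f(p_i-t\varepsilon\ones)\le f(y-t\varepsilon\ones)\le\tfrac32f(p_i-t\varepsilon\ones)
\]
for all affine $f$ that are non-negative on $Q$. So $\|\cdot\|_{p_i,t\varepsilon}$ and $\|\cdot\|_{y,t\varepsilon}$ agree up to a factor $2$. In the latter norm, the points $p_i$ in question lie within distance $1$ of $y$, and by \eqref{e:norm} their mutual distances exceed $1/(2t)$. Comparing volumes, we see that there are at most $(1+4t)^n$ of them. Now \eqref{e:kernel} gives
\[
 G_\varepsilon(y)\le C_0\sum_{R\in\Z_{\ge1},\ R\ge R_0}e^{1-R}\bigl(1+4(2kR)^k\bigr)^n,
 \qquad R_0:=\min_i\|y-p_i\|_{p_i,\varepsilon}.
\]
The series converges, so $G_\varepsilon$ is uniformly bounded. By \eqref{e:contract} with $t=1/\varepsilon$ and \eqref{e:norm}, we have $R_0\ge\varepsilon^{-1/k}\operatorname{dist}(y,Z)/(k(\Delta+1))$. For $y\notin Z$ this tends to infinity.
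\end{proof}

If the desired density failed, the Hahn--Banach theorem would give a finite signed measure $\mu=\mu_+-\mu_-$ on $Y$ with negative part $\mu_-\ne0$ and with $\int e^{\sprod{\alpha}{y}}d\mu\ge0$ for all $\alpha\in2\Z_{\ge0}^n$. The sets $Y_k$ cover $Y$. By regularity, one of them contains a compact set $Z$ with $\mu_+(Z)=0<\mu_-(Z)$. Dominated convergence then gives the contradiction
\[
 0\le\int G_\varepsilon\,d\mu\le\int G_\varepsilon\,d\mu_+-c\,\mu_-(Z)\longrightarrow-c\,\mu_-(Z)<0 .
\]
This proves (a).

In (b), the implication (i)$\Rightarrow$(ii) is trivial. Since $S$ is locally compact, every compact subset of $S$ lies in a compact semialgebraic subset of $S$. Conditions (A) and (B) pass to subsets, so (a) gives (iii)$\Rightarrow$(i).

Assume (ii). Claim~\ref{c:sign} gives (B), and by Claim~\ref{c:curve} no monomial curve contains five points of $S$. Non-empty open subsets of $S$ have positive measure. By Claim~\ref{c:null}, all points of $S$ are therefore thick, and none is deep. So $\Log S$ lies in the boundary of the full-dimensional convex set $Q:=\conv(\Log S)-\R_{\ge0}^n$. This boundary is a manifold of dimension $n-1$. By invariance of domain, $\Log(S\cap O)$ is open in $\partial Q$ for each open orthant $O$. If (A) failed at $y\in\Log(S\cap O)$, then $y$ would be the midpoint of a segment in $Q$. This segment would lie in $\partial Q$, and its part near $y$ would lie in $\Log(S\cap O)$. Then $S$ would contain an arc of a monomial curve, which is impossible. Thus (iii) holds. \qed

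\section{Proof of Theorem \ref{t:wild}}

We construct a signed measure on a strictly convex hypersurface in $\R^4$ that has a non-zero negative part but gives every basic function a non-negative integral. The idea is that about $m$ points on the moment curve span $m^2$ edges of their convex hull. A small mass at these points can then outweigh a unit mass spread over the midpoints of the edges. We repeat this configuration near every midpoint.

In this section $c$ and $C$ denote positive absolute constants that may change from line to line. We write points of $\R^4$ as $z=(z',z_4)$. Let $\gamma(x):=(x,x^2,x^3,x^4)$. We identify an affine function $P$ on $\R^4$ with the polynomial $P(x):=P(\gamma(x))$ of degree at most $4$.

Let $h=1/m$ with $m\in\Z_{\ge4}$, and let $\Gamma:=[-3,3]\cap h\Z$. For each of the $m^2$ \emph{pairs} $(s,t)\in\Gamma^2$ with $-2\le s<-1$ and $1\le t<2$, define an affine map of $\R^4$ by
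\[
 T_{s,t}(\xi):=\tfrac12\bigl(\gamma(s)+\gamma(t)\bigr)+\xi_1h\gamma'(s)+\xi_2h\gamma'(t)+\xi_3\bigl(\gamma(s)-\gamma(t)\bigr)+\xi_4h^2\gamma''(s).
\]
The function $P\circ T_{s,t}$ has constant term $\frac12(P(s)+P(t))$ and gradient
\begin{equation}\label{e:grad}
 \bigl(hP'(s),\ hP'(t),\ P(s)-P(t),\ h^2P''(s)\bigr).
\end{equation}
By Hermite interpolation, $T_{s,t}$ is invertible. Among the components $q_1,\ldots,q_4$ of its inverse, $q_1$ and $q_2$ vanish at $s$ and $t$, the coefficients of $hq_1$, $hq_2$ and $q_3$ are bounded by $C$, and
\[
 q_4(x)=\frac{(x-s)^2(x-t)^2}{2h^2(s-t)^2}.
\]
Fix an absolute constant $M$ so large that $B:=[-M,M]^4$ contains $\gamma([-3,3])$ and all sets $T_{s,t}([-1,1]^4)$, and that monic quartics with all roots in $[-3,3]$ have coefficients bounded by $M/2$. A function $z_4-\sprod{v}{z'}-b$ is \emph{admissible} if $|v|\le M$ and it has a zero in $B$.

\begin{claim}\label{c:geom}
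There are $\rho,\lambda\in(0,1)$ and sets $W_+,W_-\subseteq[-\rho,\rho]^4$ of five affinely independent points each, all independent of $h$, with $\pm w_3\ge2\lambda M$ for $w\in W_\pm$ and with the following properties. Put
\[
 N(z):=(\lambda z',\lambda^2z_4-\rho/2),\qquad
 \Phi_{s,t}:=T_{s,t}\circ N,\qquad
 V:=\gamma(\Gamma)\cup\bigcup_{s,t}T_{s,t}(W_+\cup W_-),
\]
and call the sets $\Phi_{s,t}(B)$ \emph{cells}. Then, for all sufficiently small $h$:
\begin{itemize}
\item[(i)] $N(B)\subseteq[-\rho,\rho]^4$, and every $\Phi_{s,t}$ is $\frac12$-Lipschitz.
\item[(ii)] Each $y\in V$ is a zero of an admissible function that is positive on $V\setminus\{y\}$ and on all cells.
\item[(iii)] If $F$ is admissible, then $F\circ\Phi_{s,t}^{-1}$ is an admissible function times a factor in $(0,Ch^{-2}]$, and it is at least $c$ on $V$ and on the cells of all other pairs.
\end{itemize}
\end{claim}
\begin{proof}[Proof of Claim]
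Fix a pair $(s,t)$. Call a point \emph{foreign} if it lies in $\gamma(\Gamma)$ or in $T_{\bar s,\bar t}([-\rho,\rho]^4)$ for another pair $(\bar s,\bar t)$. For small $\rho$, the coordinates $\xi=T_{s,t}^{-1}(y)$ of a foreign point $y$ satisfy
\begin{equation}\label{e:foreign}
 \xi_4\ge0\qquad\text{and}\qquad|\xi'|\le C(1+\xi_4).
\end{equation}
For $y=\gamma(x)$ this holds because $\xi_4\ge cD^2$ and $|\xi'|\le C(1+D)$, where $D:=\operatorname{dist}(x,\{s,t\})/h$. For another pair, put $D:=(|s-\bar s|+|t-\bar t|)/h\ge1$. The constant term of $q_4\circ T_{\bar s,\bar t}$ is at least $cD^2$, and by \eqref{e:grad} all coefficients of the functions $q_i\circ T_{\bar s,\bar t}$ are bounded by $CD^2$. This gives \eqref{e:foreign}.

For $x_0\in\Gamma$ and $P=(x-x_0)^4$, the function $P\circ T_{s,t}$ has constant term at least $\frac12$ and gradient bounded by $C$. We fix $\rho$ so small that it is positive on $[-\rho,\rho]^4$. Given (i), this proves (ii) for $y=\gamma(x_0)$.

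Call an affine function $H(\xi)=\xi_4+\rho/2-\sprod{v}{\xi'}-b$ \emph{flat} if $|v|,|b|\le\delta$. By \eqref{e:foreign}, we can fix an absolute $\delta\in(0,1)$ such that flat functions are at least $\rho/4$ at the coordinates of all foreign points. Moreover, the coefficients of $2h^2(s-t)^2\,H\circ T_{s,t}^{-1}$ differ from those of $(x-s)^2(x-t)^2$ by at most $Ch$. So if $h$ is small and $H$ is flat with a zero in $[-1,1]^4$, then $H\circ T_{s,t}^{-1}$ is an admissible function times a factor in $(0,Ch^{-2}]$.

Choose $W_\pm$ on the paraboloid $\xi_4=\sprod{\xi'}{\xi'}-\rho/2$, with $\pm\xi_3>0$. Take these points so close to the vertex that they lie in $[-\rho,\rho]^4$ and that the functions $H_w$ defining the tangent hyperplanes at them are flat. Each $H_w$ is positive at all other points of the paraboloid.

As $\lambda\to0$, the set $N(B)$ shrinks to the vertex. Also, $\lambda^2F\circ N^{-1}$ tends to $\xi_4+\rho/2$, uniformly over admissible $F$, and this limit is positive on $W_+\cup W_-$. So for a small absolute $\lambda$, the bound on $w_3$ and (i) hold, each $H_w$ is positive on $N(B)$, and each $\lambda^2F\circ N^{-1}$ is flat and at least $c$ on $W_+\cup W_-$. This proves (ii) and (iii).
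\end{proof}

Let $\nu$ be the measure on $V$ with mass $h$ at each point of $\gamma(\Gamma)$ and mass $h^2$ at each point of each $T_{s,t}(W_+\cup W_-)$. Its total mass is at most $17$.

\begin{claim}\label{c:dom}
For every $\eta>0$ there is $R(\eta)\ge1$ with the following property. If $L\ge1$ and $h$ is sufficiently small in terms of $\eta$ and $L$, then every basic function $\phi=e^P\ell^2$ with $|\nabla P|\ge R(\eta)$ satisfies
\[
 h^2\sum_{(s,t)\,:\,|\nabla(P\circ\Phi_{s,t})|\le L}\ \max_{\Phi_{s,t}(B)}\phi\ \le\ \eta\int\phi\,d\nu .
\]
\end{claim}
\begin{proof}[Proof of Claim]
Let $\theta=\theta(s,t)$ be the vector \eqref{e:grad}, and let $U\ge1$. We bound the contributions of two kinds of pairs to the left-hand side.

First consider the pairs with $|\theta|\le U$. The cell and the ten points $\gamma(s+jh)$, $\gamma(t+jh)$, $0\le j\le4$, have bounded images under $T_{s,t}^{-1}$. So $P$ varies by at most $CU$ on their union. By Lagrange interpolation and \eqref{e:grad}, the coefficients of $\ell\circ T_{s,t}$ are bounded by $C$ times the maximum of $|\ell|$ at the ten points. Hence the maximum of $\phi$ on the cell is at most $e^{CU}$ times the sum of $\phi$ over the ten points.

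These pairs satisfy $|P(s)-P(t)|\le U$. For any real $b$, the set $\setcond{x\in[-3,3]}{|P(x)-b|\le U}$ consists of at most four intervals. By Lagrange interpolation, each has length at most $C(U/|\nabla P|)^{1/4}$. So each point of $\gamma(\Gamma)$ is used by at most $C(h^{-1}(U/|\nabla P|)^{1/4}+1)$ pairs. Their total contribution is thus at most
\begin{equation}\label{e:heavy}
 e^{CU}\bigl(|\nabla P|^{-1/4}+h\bigr)\int\phi\,d\nu .
\end{equation}

Next consider the pairs with $|\theta_1|,|\theta_2|,|\theta_4|\le1$ and $\pm\theta_3\ge U$. Since $|\xi_3|\le\lambda M$ on $N(B)$, the values of $P$ on $T_{s,t}(W_\pm)$ exceed those on the cell by at least $cU-C$. Since $W_\pm$ is an affine basis, $\ell^2$ is bounded on the cell by $C$ times its sum over $T_{s,t}(W_\pm)$. So these pairs contribute at most
\begin{equation}\label{e:light}
 Ce^{-cU}\int\phi\,d\nu .
\end{equation}

Choose $U$ with $Ce^{-cU}\le\eta/2$, and then $R=R(\eta)$ with $e^{CU}R^{-1/4}\le\eta/4$. All pairs in the sum satisfy $|\theta|\le U':=L/\lambda^2$. Choose $R'$ with $e^{CU'}(R')^{-1/4}\le\eta/2$. Let $h$ be so small that $h\max\{e^{CU},e^{CU'}\}\le\eta/4$ and that $|\nabla P|\le R'$ implies $|\theta_1|,|\theta_2|,|\theta_4|\le1$ for all pairs. If $|\nabla P|\ge R'$, the claim follows from \eqref{e:heavy} with $U'$ in place of $U$. If $R\le|\nabla P|\le R'$, it follows by adding \eqref{e:heavy} and \eqref{e:light}.
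\end{proof}

We now iterate. Put $R_k:=R(2^{-k})$ for $k\ge1$. Choose $h_k$ small enough for Claim~\ref{c:geom}, and for Claim~\ref{c:dom} with $\eta=2^{-k}$ and $L=R_{k+1}$. Let $V_k$ and $\nu_k$ be the corresponding set and measure. A \emph{map of level $k$} is a composition $\Psi=\Phi^{(1)}\circ\cdots\circ\Phi^{(k-1)}$, where $\Phi^{(j)}$ is one of the maps $\Phi_{s,t}$ for $h=h_j$. There are $1/w_k$ such maps, where $w_k:=(h_1\cdots h_{k-1})^2$, and by Claim~\ref{c:geom}(iii) the sets $\Psi(B)$ are disjoint. Let $\mu_-$ be the probability measure that gives mass $w_k$ to each of them, for every $k$. Put
\[
 \mu_+:=M_0\,\nu_1+\sum_{k\ge1}2^{-k}w_k\sum_{\Psi\text{ of level }k}\Psi_*\nu_k .
\]
Here $M_0$ is so large that $\max_B\phi\le M_0\int\phi\,d\nu_1$ for all basic $\phi=e^P\ell^2$ with $|\nabla P|\le R_1$, which is possible because $V_1$ affinely spans $\R^4$. The measure $\mu_+$ is finite and is carried by the countable set $Z$ formed by all sets $\Psi(V_k)$ with $\Psi$ of level $k$. The measure $\mu_-$ has no atoms and is carried by the closure $\overline Z$. So $\mu:=\mu_+-\mu_-$ has a non-zero negative part.

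Nevertheless, $\int\phi\,d\mu\ge0$ for every basic $\phi=e^P\ell^2$. To see this, we may assume $|\nabla P|>R_1$. Follow each sequence $\Phi^{(1)},\Phi^{(2)},\ldots$ up to the first $k$ with $|\nabla(P\circ\Phi^{(1)}\circ\cdots\circ\Phi^{(k)})|\le R_{k+1}$. Such a $k$ exists, since the maps are $\frac12$-Lipschitz and $R_{k+1}\ge1$. The map $\Psi=\Phi^{(1)}\circ\cdots\circ\Phi^{(k-1)}$ then satisfies $|\nabla(P\circ\Psi)|>R_k$. The resulting sets $\Psi(\Phi^{(k)}(B))$ cover the support of $\mu_-$, and each has mass $w_kh_k^2$. Grouping them according to $\Psi$ and applying Claim~\ref{c:dom} to $\phi\circ\Psi$, we get
\[
 \int\phi\,d\mu_-\le\sum_{k\ge1}\ \sum_{\Psi\text{ of level }k}w_k2^{-k}\int\phi\circ\Psi\,d\nu_k\le\int\phi\,d\mu_+ .
\]

Next we place $\overline Z$ on a strictly convex graph. For $y\in Z$, part (ii) of Claim~\ref{c:geom} and repeated use of part (iii) give an admissible function $F_y(z)=z_4-y_4-\sprod{v_y}{z'-y'}$. Let $z\in Z\setminus\{y\}$, and let $j$ be the level of the longest common initial part of the compositions defining $y$ and $z$. Then $|y-z|\le2^{2-j}M$. By (ii) and (iii), $F_y(z)$ is at least a positive number depending only on $h_1,\ldots,h_j$. Hence there is a non-decreasing $\omega\colon\R_{>0}\to(0,1]$ with $F_y(z)\ge\omega(\|z'-y'\|_2)$ whenever $y,z\in Z$ and $y'\ne z'$.

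Put $\chi(r):=(4M)^{-2}\int_0^rx\,\omega(x)\,dx$. This function is strictly convex and increasing, and $\chi\le\omega$ on $(0,4M]$. For $\xi\in\R^3$ define
\[
 u(\xi):=\max_{(y,v)}\bigl(y_4+\sprod{v}{\xi-y'}+\chi(\|\xi-y'\|_2)\bigr),
\]
where $(y,v)$ runs through the compact closure of $\setcond{(y,v_y)}{y\in Z}$. As an attained maximum of strictly convex functions, $u$ is strictly convex. Also $u(z')=z_4$ for $z\in Z$, and by continuity for $z\in\overline Z$.

For $n\ge4$, let $G\subseteq\R^n$ be the graph of $u(\xi)+\|\zeta\|_2^2$ over the set of $(\xi,\zeta)\in\R^3\times\R^{n-4}$ with $|(\xi,\zeta)|<2M$. We regard $\overline Z$ as a subset of $G$ by setting $\zeta=0$. The subgradients of this function are bounded, so the outer normals of $G$ lie in a simplicial cone. After an invertible linear change of coordinates, which preserves the class of basic functions, each point of $G$ is therefore the unique maximizer on $G$ of a linear function with non-negative coefficients.

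Apply the exponential function coordinatewise. The hypersurface $\exp G\subseteq\R_{>0}^n$ satisfies (A) and, trivially, (B). Its finite subsets are approximation sets by Theorem~\ref{t:crit}(a). On the other hand, \eqref{e:g} gives $\int g(\exp y)\,d\mu(y)\ge0$ for all $g\in C_n$, while some function in $C(\overline Z)_+$ has a negative integral with respect to $\mu$. So $K:=\exp\overline Z$ is not an approximation set. \qed

\begin{rem*}
The claims also determine the pairs $(n,d)\in\Z_{\ge1}^2$ for which Averkov's theorem holds, as asked in \cite{Av}. Let $K$ have non-empty interior. Claim~\ref{c:curve} covers all $d\ge2$. For $d=1$ and $n\ge2$, apply Claim~\ref{c:deep} to an interior point $p\in\R_*^n$ of $K$ and to $q=\sum_i\operatorname{sign}(p_i)(x_i-p_i)-\varepsilon$ with small $\varepsilon>0$; the zeros of $q$ near $p$ form a spanning set. The only exception is $(1,1)$, since non-negative univariate quadratics are SONC. We leave open whether Theorem~\ref{t:wild} extends to $n=2$ or $n=3$.
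\end{rem*}

\end{document}
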